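# The Price of Heterogeneous Users in the Dueling Bandits Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous dueling bandits in which each duel is judged by a random, unidentified user from a fixed population, and every user has a concave value function. For the logistic link, we show that $k$ user types force regret $\Omega(T^{(k+1)/(k+3)})$ in any dimension $d\ge k-1\ge1$. We match this exponent when the mean value function is strongly concave, as it is in our construction. We also show that the existence of a best point does not make the problem easy. For $d$ divisible by 8, a continuum of types on a suitable convex set forces regret $\Omega(T^{(d+4)/(d+8)})$ against a point that beats every other.

## 1. Introduction

A search engine that learns from interleaving experiments collects its comparisons from many people, who need not want the same thing. Each of them may judge retrieval functions in a perfectly regular way. Does it follow that their pooled judgments are easy to learn from?

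Yue and Joachims (2009) modeled such feedback by passing one concave value function through a link function. They stated a regret bound of order $\sqrt d\,T^{3/4}$ for Dueling Bandit Gradient Descent (DBGD). Their web search simulation went beyond this model, since its value function changed with the sampled query. DBGD still did well, and they closed by asking for formulations that cover heterogeneous users and query-dependent value functions.

One might expect the extension to be routine, because an average of concave functions is concave. But the averaging takes place after the link is applied, and regret counts the users who would have preferred something else.

In this paper, we show that a $T^{3/4}$ guarantee does not extend to populations, for any algorithm. Our lower bounds use the logistic link, and each individual user satisfies all the original assumptions.

* **The number of types sets the exponent.** With $2\le k\le d+1$ types on the unit ball, regret is $\Omega(T^{(k+1)/(k+3)})$ (Theorem 1). Two types rule out $\sqrt T$, and six rule out $T^{3/4}$.
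* **A best point is not enough.** For $d$ divisible by 8, there is a convex set on which populations with infinitely many types force regret $\Omega(T^{(d+4)/(d+8)})$, even though one point beats all others (Theorem 2).
* **Upper bounds.** If the mean value function is strongly concave, the exponent $(k+1)/(k+3)$ is attainable in every fixed dimension, however large. For arbitrary populations the same algorithm attains exponent $1-2/(d+4)$, so the second bound has the correct form $T^{1-\Theta(1/d)}$ (Theorem 3).

## 2. Related Work

Work on continuous dueling bandits has mostly kept a single value function. Kumagai (2017) obtained $\tilde O(\sqrt T)$ regret under strong concavity and smoothness, and Saha et al. (2022) studied optimization under more general links. With cardinal feedback, $\tilde O(\mathrm{poly}(d)\sqrt T)$ regret is possible even when the concave function changes arbitrarily (Bubeck et al., 2017; Fokkema et al., 2024; Bakhtiari et al., 2026). Heterogeneity therefore leaves the exponent unchanged in that setting. Sharma et al. (2026) gave dimension-dependent dueling lower bounds, but for Lipschitz utilities that need not be concave. We know of no published lower bound with exponent above $1/2$ for a fixed population of concave users on a convex set.

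Mixtures of logistic users are standard in probabilistic voting (Banks & Duggan, 2005). The closest work to ours is by Gölz et al. (2025), who measure the loss of mean utility for such mixtures over finitely many alternatives. Like them, we create ties by balancing a majority with weak preferences against a minority with strong ones. We must do so on a continuum while keeping every user concave. Ahmed and Ghasemi (2026) consider several users with finitely many arms and a fairness objective.

When no best point exists, our regret is that of Dudík et al. (2015). Hiding a small bump is the usual method in nonparametric bandits, where twice differentiable rewards in $m$ dimensions have exponent $(m+2)/(m+4)$ (see Liu et al., 2021). Our task is to build concave users for whom such a bump matters.

## 3. Dueling Bandits with Heterogeneous Users

Let $\mathcal W\subset\mathbb R^d$ be a convex body inside the ball of radius $R$ about the origin. A *population* is a distribution over value functions $v:\mathcal W\to\mathbb R$. It has $k$ *types* if it is supported on $k$ functions. In round $t$ the algorithm picks $w_t,w_t'\in\mathcal W$, a fresh user is drawn, and only the winner of the duel is revealed. For a link $\sigma$ and $s=\sigma-1/2$,
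$$P(w\succ w')=\tfrac12+\epsilon(w,w'),\qquad \epsilon(w,w')=\mathbf E_v\,s\big(v(w)-v(w')\big).$$
We extend $\epsilon$ bilinearly to distributions on $\mathcal W$. It is skew-symmetric, so $\epsilon(\nu,\nu)=0$.

Regret is measured against the best point in hindsight:
$$\Delta_T(w)=\sum_{t=1}^T\epsilon(w,w_t)+\epsilon(w,w_t'),\qquad \Delta_T=\max_w\Delta_T(w).$$
For one type, this is the regret of Yue and Joachims (2009). If $\hat\nu$ is the empirical distribution of the $2T$ points played, then
$$\Delta_T=2T\max_w\epsilon(w,\hat\nu)\ge0.\tag{1}$$
A distribution $\mu$ is a *von Neumann winner* if $\epsilon(\mu,w)\ge0$ for all $w$. A point $w^*$ is a *Condorcet winner* if $\epsilon(w^*,w)>0$ for all $w\ne w^*$.

### 3.1. Modeling Assumptions

Every $v$ is differentiable, strictly concave and $L_v$-Lipschitz. The link is an $L_\sigma$-Lipschitz distribution function with $\sigma(x)+\sigma(-x)=1$. It is concave on $[0,\infty)$, and $\sigma'$ is $L_2$-Lipschitz. We call $v$ *$\alpha$-strongly concave* if $v+\frac\alpha2\|\cdot\|^2$ is concave.

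The logistic link has $s(x)=\frac12\tanh(x/2)$. It satisfies
$$0<s'\le\tfrac14,\qquad |s''|\le\tfrac1{10},\qquad |s'''|\le\tfrac18,$$
$$s'\ge\tfrac3{16}\text{ on }[-1,1],\qquad s'=\sigma(1-\sigma)\ge\tfrac1{23}\text{ on }[-3,3].$$
Since $-s''(x)/x=s'(x)\tanh(x/2)/x$ decreases for $x>0$, we also have
$$x/12\le -s''(x)\le x/8\qquad(0\le x\le1).\tag{2}$$

## 4. Lower Bounds & Analysis

Throughout this section the link is logistic. Algorithms may be randomized and may know $T$.

**Analysis Approach.** A single user prefers $w^*$ to every opponent, so only one side of the link's inflection point matters. This is the partial convexity behind DBGD. In a population, some users lie on the other side, where the curvature of the link works against the concavity of their values. Our first construction makes the two cancel exactly on a cube of dimension $k-1$. Our second uses the cubic term of the link to create a curved family of unbeaten points. In both cases we then hide a small advantage at a random location, using a standard change of measure.

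**Lemma 1.** *Let $a$ be a random index, with preferences $\epsilon_a$ and sets $N_a\subseteq\mathcal W$, and let $\epsilon_0$ be a reference preference. Suppose that*

1. *$|\epsilon_a|\le s(3)$ and $|\epsilon_a-\epsilon_0|\le\omega/4$ everywhere;*
2. *$\epsilon_a(w,w')=\epsilon_0(w,w')$ whenever $w,w'\notin N_a$;*
3. *$\Pr_a(w\in N_a)\le\rho$ for every $w$.*

*Fix an algorithm, and let $P_a$ be the law of its transcript under $\epsilon_a$. Let $F_a\in[0,1]$ be functions of the transcript such that $\mathbf E_aF_a\ge f$ for every transcript. Then*
$$\mathbf E_a\mathbf E_{P_a}F_a\ge f-\omega\sqrt{2T\rho}.$$

*Proof.* Bernoulli laws satisfy $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. Thus a duel contributes at most $23\omega^2/16\le2\omega^2$ to $\mathrm{KL}(P_0\|P_a)$, and it contributes nothing if it avoids $N_a$. The law $P_0$ does not depend on $a$, so the chain rule gives $\mathbf E_a\mathrm{KL}(P_0\|P_a)\le4\omega^2T\rho$. By the Pinsker and Jensen inequalities, the mean total variation distance is at most $\omega\sqrt{2T\rho}$. Finally, $\mathbf E_a\mathbf E_{P_0}F_a\ge f$. □

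### 4.1. Prescribing a von Neumann Winner

Let $\mathcal W$ be the unit ball. We fix the desired winner first and then solve for a user who makes it one.

**Lemma 2.** *Let $\mu$ be a distribution on $\mathcal W$. Let $H$ be a $C^2$ function with*
$$\textstyle\int H\,d\mu=0,\qquad\|\nabla H\|\le G\le\frac1{32},\qquad\nabla^2H\preceq-\kappa I$$
*on $\mathcal W$, where $\kappa\ge6G^2$. Then there is a $C^2$ function $u$ with $\|\nabla u\|\le6G$ and $\nabla^2u\preceq-2\kappa I$ such that*
$$\int s(u(w)-u(y))\,d\mu(y)=H(w)\quad\text{for all }w\in\mathcal W.\tag{3}$$

*Proof.* The odd function $r(x)=x-4s(x)$ is $\frac14$-Lipschitz on $[-1,1]$, and $|H|\le2G\le\frac1{16}$. Hence
$$u\mapsto4H+\int r(u(\cdot)-u(y))\,d\mu(y)$$
maps the continuous functions with $\|u\|_\infty\le\frac12$ into themselves, and it contracts by a factor $\frac12$. Let $u$ be its fixed point. Integrating against $\mu$ gives $\int u\,d\mu=0$, because $r$ is odd. The fixed point equation then reduces to (3).

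Put $F(z)=\int s(z-u(y))\,d\mu(y)$. This function is smooth, with $F'\in[\frac3{16},\frac14]$ and $|F''|\le\frac1{10}$ on $[-\frac12,\frac12]$. Thus $u=F^{-1}\circ H$ is $C^2$, and $\|\nabla u\|\le16G/3$. Differentiating again,
$$F'(u)\nabla^2u=\nabla^2H-F''(u)\nabla u\nabla u^{\top}\preceq(-\kappa+3G^2)I\preceq-\tfrac\kappa2I.$$
Dividing by $F'(u)\le\frac14$ finishes the proof. □

For $1\le m\le d$, set
$$b=\frac1{2\sqrt m},\quad\beta=\frac b{100},\quad\zeta=\frac b{1000m},\quad\lambda=\frac b{10^5m^2},\quad\kappa=\frac{\lambda b}{200}.$$
The cube $A=[b,2b]^m\times\{0\}^{d-m}$ lies in $\mathcal W$. Let $\mu$ put mass $1-\beta$ at the origin and spread mass $\beta$ uniformly over $A$. Define $m$ minority types by
$$v_i(w)=-w^{(i)}-\zeta\|w\|^2,\qquad i=1,\dots,m.$$

**Lemma 3.** *There is a $C^2$, $\frac15$-Lipschitz, $2\kappa$-strongly concave function $u$ with the following property. If $u$ has weight $p_0=1/(1+m\lambda)$ and each $v_i$ has weight $\lambda p_0$, then $\mu$ is a von Neumann winner.*

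*Proof.* Writing $t=x/b$, define
$$\psi(x)=\frac{b^3}{216}\,t^2(1-t)_+^3+(-x)_+^3.$$
This function is $C^2$ and nonnegative, and it vanishes at $0$ and on $[b,\infty)$. Its second derivative is $\frac b{216}q(t)+6(-x)_+$, where $q(t)=2-18t+36t^2-20t^3$ for $t\le1$ and $q(t)=0$ otherwise. We have $q\ge2$ for $t\le0$, and $q\ge2-18t$ for $t\ge0$. By (2) and the oddness of $s''$,
$$\psi''(x)-s''(x)\ge b/108\qquad(|x|\le1).\tag{4}$$
On the same interval, $|\psi''|\le76/(216b^2)+6\le8m$.

Now define
$$\Psi(w)=\sum_{i\le m}\psi(w^{(i)})+\sum_{i>m}(w^{(i)})^2,\qquad G_i(w)=\int s(v_i(w)-v_i(y))\,d\mu(y),$$
and let $Q=\Psi+\sum_iG_i$. The function $\Psi$ vanishes on the support of $\mu$, and $\int G_i\,d\mu=0$ by skew-symmetry. So $\int Q\,d\mu=0$. Also $\|\nabla Q\|\le8m+m=9m$.

We claim that $Q$ is strongly convex. With $D=v_i(w)-v_i(y)$, the integrand of $G_i$ has Hessian
$$s''(D)\nabla v_i\nabla v_i^\top-2\zeta s'(D)I.$$
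Here $|D-(y^{(i)}-w^{(i)})|\le\zeta$ and $\|\nabla v_i\nabla v_i^\top-e_ie_i^\top\|\le5\zeta$. The Hessian is therefore within $\zeta/8+\zeta/2+\zeta/2\le2\zeta$ of $s''(y^{(i)}-w^{(i)})e_ie_i^\top$ in operator norm. Since $y=0$ with probability $1-\beta$, the mean of $s''(y^{(i)}-w^{(i)})$ is within $\beta/5$ of $-s''(w^{(i)})$. By (4),
$$\nabla^2Q\succeq\Big(\frac b{108}-\frac\beta5-2m\zeta\Big)I\succeq\frac b{200}I.$$

Apply Lemma 2 to $H=-\lambda Q$ with $G=9m\lambda\le\frac1{32}$. This is allowed because $6G^2=486\lambda b/10^5\le\kappa$. The resulting population has preferences $\epsilon_0$ with
$$\epsilon_0(w,\mu)=p_0\Big(H(w)+\lambda\sum_iG_i(w)\Big)=-p_0\lambda\Psi(w)\le0.\qquad\square$$

### 4.2. Regret Bound for $k$ Types

The majority type $u$ has curvature to spare, so we can add a bump to it without losing concavity.

**Theorem 1.** *Let $2\le k\le d+1$, let $\mathcal W$ be the unit ball, and let the link be logistic. For every $T$ and every algorithm, some population with $k$ types gives*
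$$\mathbf E[\Delta_T]\ge c\,k^{-6}\,T^{\frac{k+1}{k+3}},$$
*where $c>0$ is an absolute constant. Each type is $C^2$, 2-Lipschitz and $10^{-8}k^{-3}$-strongly concave.*

*Proof.* Take the population of Lemma 3 with $m=k-1$, and set
$$\xi=\tfrac\beta4T^{-1/(m+4)},\qquad h=b\xi/2,\qquad\omega=\kappa h^2/6.$$
Let $\mathbf P$ be the projection onto the first $m$ coordinates. Draw $a$ uniformly from $A$, and define $\epsilon_a$ by replacing $u$ with $u+B_a$, where
$$B_a(w)=\omega\big(1-\|\mathbf Pw-a\|^2/h^2\big)_+^3.$$
We have $\nabla^2B_a\preceq(6\omega/h^2)I=\kappa I$ and $\|\nabla B_a\|\le\kappa h$. All types are therefore 2-Lipschitz and $\kappa$-strongly concave, and $\kappa\ge10^{-8}k^{-3}$. The three conditions of Lemma 1 hold with $N_a=\{B_a>0\}$ and $\rho=(2h/b)^m=\xi^m\le\beta/4$.

The majority's value differences stay in $[-1,1]$, with or without the bump. There $\frac18\le p_0s'\le\frac14$, so
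$$\epsilon_a(w,y)\ge\epsilon_0(w,y)+\tfrac18B_a(w)-\tfrac14B_a(y).$$
Fix a transcript and let $e_a=\max_w\epsilon_a(w,\hat\nu)\ge0$. Then $e_a\ge(1-\beta)\epsilon_a(0,\hat\nu)+\beta\epsilon_a(a,\hat\nu)$. Averaging over $a$ and using Lemma 3,
$$\mathbf E_ae_a\ge\epsilon_0(\mu,\hat\nu)+\frac{\beta\omega}8-\frac{\rho\omega}4\ge\frac{\beta\omega}{16}.$$

Let $F_a=\min\{e_a/\omega,1\}$. Every $e_a$ is within $\omega/4$ of $e_0=\max_w\epsilon_0(w,\hat\nu)$. If $e_0\le3\omega/4$, then $F_a=e_a/\omega$ for all $a$. Otherwise $F_a\ge1/2$ for all $a$. In both cases $\mathbf E_aF_a\ge\beta/16$.

Since $\omega\le\xi^2$, we have $2\omega^2T\rho\le2(\beta/4)^{m+4}\le(\beta/32)^2$. Lemma 1 and (1) now give an $a$ for which
$$\mathbf E[\Delta_T]\ge2T\omega\cdot\frac\beta{32}=\frac{\beta^3b^2\kappa}{6144}\,T^{1-\frac2{m+4}}.$$
The coefficient is an absolute constant times $m^{-11/2}$. □

### 4.3. Regret Bound with a Condorcet Winner

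The proof above relies on a winner that is a lottery. We now require a single best point, as the original model has, and measure regret against that point only.

Let $\mathcal S$ be the set of positive semidefinite Hermitian $3\times3$ matrices with trace one, under the Frobenius norm. It is an 8-dimensional convex body, and we take $I/3$ as its origin. Consider linear users with values $-\tau\theta^\dagger X\theta$, where $\theta$ is a uniform unit vector in $\mathbb C^3$. Their preference for $X$ over $X'$ is $\varphi(X-X')$, where
$$\varphi(Y)=-\mathbf E_\theta\,s(\tau\theta^\dagger Y\theta).$$
Their mean value is constant on $\mathcal S$. Even so, rank-one matrices never lose, and they typically beat matrices of higher rank. Behind this is the classical fact that the secants of the rank-one matrices fill only the hypersurface $\det=0$ (see Zak, 1993).

**Lemma 4.** *There are absolute constants $\tau\in(0,1]$ and $c_1>0$ with the following property. Let $X\in\mathcal S$, and let $e$ be a unit eigenvector for its smallest eigenvalue. Then for every unit vector $a\in\mathbb C^3$,*
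$$\varphi(aa^\dagger-X)\ge c_1|e^\dagger a|^2\big(1-\lambda_{\max}(X)\big).$$

*Proof.* On the plane $y_1+y_2+y_3=0$, let $f(y)=-\mathbf E\,s(\sum_jy_j|\theta_j|^2)$. This function is analytic near the origin. If some $y_j=0$, the argument of $s$ is symmetrically distributed and $f(y)=0$. Dividing successively by these three pairwise non-proportional linear forms gives $f(y)=y_1y_2y_3\,g(y)$, with $g$ analytic near the origin.

The vector $(|\theta_j|^2)_j$ is uniform on the simplex. Hence $\sum_jy_j|\theta_j|^2$ has mean zero and third moment $y_1y_2y_3/10$. As $s(x)=x/4-x^3/48+O(x^5)$, we get $g(0)=1/480$. Choose $\tau\le1$ so that $g\ge10^{-3}$ when $\max_j|y_j|\le\tau$.

The matrix $Y=aa^\dagger-X$ is traceless, with eigenvalues in $[-1,1]$. By unitary invariance, $\varphi(Y)\ge10^{-3}\tau^3\det Y$ provided that $\det Y\ge0$. Work in an eigenbasis of $X$, with eigenvalues $x_1\ge x_2\ge x_3$ and third basis vector $e$. Then
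$$\det Y=a^\dagger\mathrm{adj}(X)a-\det X=\sum_j|a_j|^2(1-x_j)\prod_{i\ne j}x_i.$$
All three terms are nonnegative. The third is at least $|a_3|^2(1-x_1)/9$, because $1-x_3\ge\frac23$, $x_1\ge\frac13$ and $x_2\ge(1-x_1)/2$. □

We now apply a convex penalty to the extreme points, sparing only a small hidden patch. A learner that cannot find the patch must either pay the penalty or move inward, where Lemma 4 applies.

**Theorem 2.** *Let $d=8r$ and $\mathcal W=\mathcal S^r$, so that $R\le\sqrt r$, and let the link be logistic. For every $T$ and every algorithm, there is a population of differentiable, strictly concave, 3-Lipschitz value functions that has a Condorcet winner $w^*$ and gives*
$$\mathbf E[\Delta_T(w^*)]\ge\frac cd\,T^{\frac{d+4}{d+8}},$$
*where $c>0$ is an absolute constant.*

*Proof.* Write $w=(X_1,\dots,X_r)$ and set $\omega=T^{-1/(2r+2)}/(100r)$. For a tuple $z=(z_1,\dots,z_r)$ of unit vectors, define
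$$D_z(w)=\frac1r\sum_l(1-z_l^\dagger X_lz_l),\qquad D(w)=\min_zD_z(w)=\frac1r\sum_l(1-\lambda_{\max}(X_l)).$$
Fix a measurable minimizer $z(w)$. Let $a=(a_1,\dots,a_r)$ consist of independent uniform unit vectors, and put $w_a^*=(a_la_l^\dagger)_l$. Define the penalties
$$\Pi_0(w)=(\omega-D(w))_+,\qquad\Pi_a(w)=\max_{z:\,D_z(w_a^*)\ge\omega}(\omega-D_z(w))_+.$$
Each $D_z$ is affine and 1-Lipschitz, so both penalties are convex and 1-Lipschitz. On $\mathcal W$ we have $0\le\Pi_a\le\Pi_0\le\omega$, and $\Pi_a(w_a^*)=0$.

In population $a$, a user draws $l\in\{1,\dots,r\}$ and $\theta$ uniformly, and has the concave value function
$$v(w)=-\tau\theta^\dagger X_l\theta-\Pi_a(w).$$
The reference population uses $\Pi_0$ instead. We restore differentiability and strict concavity at the end.

*The patch is hard to find.* Let $N_a=\{w:D_{z(w)}(w_a^*)<\omega\}$. For $w\notin N_a$, the tuple $z(w)$ is admissible in the maximum defining $\Pi_a$, so $\Pi_a(w)=\Pi_0(w)$. For a fixed unit vector $z_l$ and $t\in[0,1]$, we have $\Pr(1-|z_l^\dagger a_l|^2<t)=t^2$. Membership in $N_a$ requires this event with $t=r\omega$ for every $l$. The conditions of Lemma 1 therefore hold with
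$$\rho=(r\omega)^{2r}\le10^{-4},\qquad\omega\sqrt{2T\rho}\le10^{-3}.$$

*Missing the patch is costly.* Let $e_l$ be a unit eigenvector for the smallest eigenvalue of $X_l$. Lemma 4 and the bound $s'\ge1/23$ give
$$\epsilon_a(w_a^*,w)\ge c_1V+\frac{\Pi_a(w)}{23}\ge0,\qquad V=\frac1r\sum_l|e_l^\dagger a_l|^2(1-\lambda_{\max}(X_l)).\tag{5}$$
Fix $w$. The variable $V$ lies in $[0,D(w)]$ and has mean $D(w)/3$, so $V\ge D(w)/6$ with probability at least $1/5$. With probability at least $1/6$, this holds and $w\notin N_a$ as well. In that case, for $c_2=\min\{c_1/6,1/23\}$,
$$\epsilon_a(w_a^*,w)\ge c_2\big(D(w)+(\omega-D(w))_+\big)\ge c_2\omega.$$

Let $F_a$ be the fraction of the $2T$ played points $w$ with $\epsilon_a(w_a^*,w)\ge c_2\omega$. Lemma 1 gives an $a$ with $\mathbf E_{P_a}F_a\ge1/7$. By (5), the other points contribute nonnegative regret. Hence $\mathbf E[\Delta_T(w_a^*)]\ge2c_2\omega T/7$, which has the claimed order.

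*Regularity.* For this $a$ and a small $\xi>0$, replace $\Pi_a$ by
$$\min_y\Big\{\Pi_a(y)+\frac{\|w-y\|^2}{2\xi}\Big\}+\xi\|w-w_a^*\|^2,$$
where $y$ ranges over the affine hull of $\mathcal W$. The first term is a Moreau envelope, so the new penalty is differentiable and strictly convex. It is 2-Lipschitz on $\mathcal W$ for small $\xi$. It vanishes at $w_a^*$ and is positive elsewhere, so $w_a^*$ is a Condorcet winner by Lemma 4. As $\xi\to0$, the preferences converge uniformly to $\epsilon_a$. For fixed $T$ the expected regret converges too, and a small enough $\xi$ retains half of the bound. □

## 5. Algorithm & Analysis

We now show that the exponent in Theorem 1 is exact for strongly concave users. The link may be any link from Section 3.1. We assume $T\ge2$ and write $\Lambda=L_2L_v^2$. Constants in $O(\cdot)$ may depend on $d$, $k$, $R$ and the regularity constants, but not on $T$ or otherwise on the population.

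**Observation 1.** *For every $y$, the function $w\mapsto\epsilon(w,y)-\frac\Lambda2\|w\|^2$ is concave.*

*Proof.* Fix $v$ and $x$, and let $D=v(x)-v(y)$. Smoothness of $s$, concavity of $v$ and $s'\ge0$ give
$$s(v(w)-v(y))\le s(D)+s'(D)\nabla v(x)\cdot(w-x)+\tfrac\Lambda2\|w-x\|^2.$$
After averaging over $v$, the stated function has an affine majorant that touches it at $x$. This holds for every $x$. □

Preferences are thus nearly concave on small sets. A *cell* of depth $j$ is an intersection, with nonempty interior, of $\mathcal W$ and a closed dyadic subcube of $[-R,R]^d$ of side $2R\,2^{-j}$. Each cell is covered by its at most $2^d$ children. Fix a point $x_K$ in each cell $K$, and let $b_0=2\Lambda R^2d$. Then $\frac\Lambda2\|w-x_K\|^2\le b_04^{-j}$ on a cell $K$ of depth $j$.

Inside cells we use the following result.

**Fact** (Bakhtiari et al., 2026, Theorem 1, after an affine change of coordinates). *Suppose that an adaptive adversary chooses $n$ concave reward functions from a convex body in $\mathbb R^d$ to $[0,1]$. The learner observes its reward plus noise $\xi$, where conditionally $\mathbf E\xi=0$ and $\mathbf Ee^{\xi^2}\le2$. For each $\delta\in(0,1/2)$, some algorithm has regret $O(\sqrt n\log^5(n/\delta))$ against the best point in hindsight, with probability at least $1-\delta$.*

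Unbiased observations in $[0,1]$ satisfy the noise condition. A *base learner* runs this algorithm with $\delta=T^{-2}$ on blocks of doubling length.

Our method runs two copies of Algorithm 1 with independent randomness. One copy chooses $w_t$ and the other chooses $w_t'$.

> **Algorithm 1** (one player)
>
> Input: $T$, $\Lambda$, and $M\in[1,T]$. Set $\eta=M/(2^{d+4}T)$. Initially $\mathcal W$ is the only active cell, with weight 1.
>
> For $t=1,\dots,T$:
> 1. Let $q_t$ be the normalized weights of the $N_t$ active cells. Set $p_t(K)=(1-4\eta N_t)q_t(K)+4\eta$.
> 2. Draw $K_t\sim p_t$. Let $j_t$ be its depth, and let the integer $i$ satisfy $2^{-i}\le p_t(K_t)<2^{1-i}$.
> 3. Play the point $w_t\in K_t$ proposed by the base learner indexed by $(K_t,i)$. Let $X_t$ indicate that it wins.
> 4. Set $Y_t=\big(X_t+b_04^{-j_t}-\frac\Lambda2\|w_t-x_{K_t}\|^2\big)/(1+b_0)$. Give that learner the reward $2^{-i}Y_t/p_t(K_t)$.
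> 5. Multiply the weight of each active cell $K$ by $e^{\eta\hat Y_t(K)}$, where $\hat Y_t(K)=(Y_t\mathbf 1\{K=K_t\}+5\eta)/p_t(K)$.
> 6. If $K_t$ has now been drawn $\lceil M4^{j_t}\rceil$ times, replace it by its children and divide its weight equally among them.

The components have precedents. Two learners playing each other appear in Ailon et al. (2014) and Dudík et al. (2015). Step 5 follows Exp3.P (Auer et al., 2002). Liu et al. (2021) run local learners under a master, Podimata and Slivkins (2021) refine cells under exponential weights, and Jin et al. (2023) keep one learner per probability scale. The step specific to our problem is Lemma 6, which ties the refinement to a set of dimension $k-1$.

### 5.1. Regret of One Player

Let $U=\sum_t4^{-j_t}\le T$. Every cell that has been split has contributed at least $M$ to this sum, so $N_t\le1+2^dU/M$. Consequently
$$4\eta N_t\le\tfrac12,\qquad\eta\sum_tN_t\le M+U.\tag{6}$$
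In particular, $p_t$ is a distribution. All depths and all indices $i$ are $O(\log T)$.

**Lemma 5.** *Let $g_t(w)=P(w\succ w_t')$. Then*
$$\mathbf E\max_x\sum_t\big(g_t(x)-g_t(w_t)\big)=O\Big(\mathbf EU+M+\frac TM\log^{12}T\Big).$$

*Proof.* Let $\mathbf E_t$ condition on the past and on $w_t'$. On a cell $K$ of depth $j$, define
$$G_{t,K}(w)=\frac{g_t(w)+b_04^{-j}-\frac\Lambda2\|w-x_K\|^2}{1+b_0}.$$
This function is concave by Observation 1, takes values in $[0,1]$, and satisfies
$$g_t\le(1+b_0)G_{t,K}\le g_t+b_04^{-j}.\tag{7}$$
Moreover, $Y_t\in[0,1]$ is an unbiased observation of $G_{t,K_t}(w_t)$, and the factor $2^{-i}/p_t(K_t)$ is at most 1. So the Fact applies to every block, once unfinished blocks are padded with constant rewards. At most $T$ blocks are started. With probability at least $1-1/T$, every base learner therefore has regret at most $B\sqrt n$, where $n$ is its total number of uses and $B=O(\log^5T)$.

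*Comparing a point with its cell.* Fix $x$ and a nested chain of cells containing it, one at each depth. Let $K_t^x$ be the active member of this chain. Abbreviate $\pi_t=p_t(K_t^x)$, $I_t=\mathbf 1\{K_t=K_t^x\}$ and $G_t=G_{t,K_t^x}$. Summing over the $n$ rounds of one learner $(K,i)$ on the chain gives
$$\sum\frac{G_t(x)-G_t(w_t)}{\pi_t}\le2^iB\sqrt n\le2B\sqrt{\sum\pi_t^{-2}}\le\frac{B^2}\eta+\eta\sum\pi_t^{-2}.$$
There are $O(\log^2T)$ such learners. Define
$$Z_t=\frac{I_t}{\pi_t}\Big(G_t(x)-G_t(w_t)+Y_t-\frac\eta{\pi_t}\Big),$$
with $Z_t=0$ if $I_t=0$. Adding the bounds for these learners yields
$$\sum_tZ_t\le\sum_t\frac{I_tY_t}{\pi_t}+O(\eta^{-1}\log^{12}T).\tag{8}$$

We have $\mathbf E_tZ_t=G_t(x)-\eta/\pi_t$. Since $\pi_t\ge4\eta$, also $|\eta Z_t|\le\frac12$ and $\mathbf E_tZ_t^2\le4/\pi_t$. The inequality $e^y\le1+y+y^2$ for $y\le1$ shows that the partial products of $\exp(\eta\mathbf E_tZ_t-\eta Z_t-4\eta^2/\pi_t)$ form a supermartingale. Apply Markov's inequality and a union bound over a $(1/T)$-net of $\mathcal W$ with $O(T^d)$ points. With probability at least $1-1/T$, every net point satisfies
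$$\sum_t\big(G_t(x)-5\eta/\pi_t\big)\le\sum_tZ_t+O(\eta^{-1}\log T).$$
Together with (8), this gives
$$\sum_tG_t(x)\le\sum_t\hat Y_t(K_t^x)+O(\eta^{-1}\log^{12}T).\tag{9}$$

*Comparing cells.* A split preserves the total weight and divides the weight along the chain by at most $2^d$. Also $0\le\eta\hat Y_t\le1$. Comparing the final weight on the chain with the final total weight therefore gives
$$\sum_t\hat Y_t(K_t^x)\le O(\eta^{-1}\log T)+\sum_t\sum_Kq_t(K)\big(\hat Y_t(K)+\eta\hat Y_t(K)^2\big).\tag{10}$$
By (6), $q_t\le(1+8\eta N_t)p_t\le2p_t$. Hence
$$\sum_Kq_t\hat Y_t\le Y_t+18\eta N_t,\qquad\mathbf E_t\sum_Kq_t\hat Y_t^2\le\mathbf E_t\frac4{p_t(K_t)}+25\eta N_t\le5N_t.$$

The right side of (10) is nonnegative and does not depend on $x$. The failure events and the passage from the net to $\mathcal W$ each cost $O(1)$ in expectation. Thus (7), (9) and (10) give
$$\mathbf E\max_x\sum_tg_t(x)\le(1+b_0)\,\mathbf E\sum_t(Y_t+23\eta N_t)+O(\eta^{-1}\log^{12}T).$$
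By (7), $(1+b_0)\mathbf E\sum_tY_t\le\mathbf E\sum_tg_t(w_t)+b_0\mathbf EU$. Applying (6) completes the proof. □

### 5.2. Localizing the Play

We next show that low regret forces play near the points that maximize some weighted average of the types. The algorithm does not need to know this set.

**Lemma 6.** *Suppose that there are at most $k$ types, that the mean value function is $\alpha$-strongly concave for some $\alpha>0$, and that $\sigma'\ge\ell>0$ on $[-2RL_v,2RL_v]$. Then there is a set $\Gamma\subseteq\mathcal W$ such that*

1. *for every $h\in(0,1]$, it is covered by $O(h^{-(k-1)})$ balls of radius $h$;*
2. *every distribution $\nu$ satisfies $\int\mathrm{dist}(w,\Gamma)^2d\nu(w)=O(\max_x\epsilon(x,\nu))$.*

*Proof.* Let type $v_i$ have weight $\pi_i$. Consider the probability vectors $\lambda$ with $\lambda_i\ge\pi_i\ell/L_\sigma$ for all $i$. For these, $v_\lambda=\sum_i\lambda_iv_i$ is $\alpha'$-strongly concave, where $\alpha'=\alpha\ell/L_\sigma$. Let $z_\lambda$ be its maximizer, and let $\Gamma$ be the set of all $z_\lambda$. Strong concavity gives
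$$\alpha'\|z_\lambda-z_{\lambda'}\|^2\le(v_\lambda-v_{\lambda'})(z_\lambda)-(v_\lambda-v_{\lambda'})(z_{\lambda'})\le L_v\|\lambda-\lambda'\|_1\|z_\lambda-z_{\lambda'}\|.$$
So $\Gamma$ is a Lipschitz image of part of the simplex, which proves the first claim.

For the second, write $f(x)=\epsilon(x,\nu)=\sum_i\pi_iF_i(v_i(x))$, where $F_i(z)=\int s(z-v_i(y))\,d\nu(y)$. Given $w$, take $\lambda_i$ proportional to $\pi_iF_i'(v_i(w))$. Each $F_i'(v_i(w))$ lies in $[\ell,L_\sigma]$, and so does the normalizing constant. Hence $z=z_\lambda\in\Gamma$. Each $F_i'$ is $L_2$-Lipschitz, so for $t\in[0,1]$,
$$
\begin{aligned}
f(w+t(z-w))-f(w)&\ge\ell t\big(v_\lambda(z)-v_\lambda(w)\big)-\tfrac\Lambda2t^2\|z-w\|^2\\
&\ge\tfrac t2(\ell\alpha'-\Lambda t)\|z-w\|^2.
\end{aligned}
$$
Choosing $t=\min\{1,\ell\alpha'/(2\Lambda)\}$ gives $\max f-f(w)\ge\frac{t\ell\alpha'}4\mathrm{dist}(w,\Gamma)^2$. Now integrate against $\nu$ and use $\int f\,d\nu=0$. □

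### 5.3. Regret Bound for the Algorithm

**Theorem 3.** *Under the assumptions of Section 3.1, let $m=d$. If the assumptions of Lemma 6 also hold, one may instead take $m=\min\{k-1,d\}$. Two copies of Algorithm 1 with $M=T^{2/(m+4)}$ achieve*
$$\mathbf E[\Delta_T]=O\big(T^{\frac{m+2}{m+4}}\log^{12}T\big).$$

*Proof.* Let $S=T^{(m+2)/(m+4)}$, so that $S=T/M=M^{1+m/2}\ge M$. Since $\epsilon(w_t,w_t')+\epsilon(w_t',w_t)=0$, the regret $\Delta_T$ is at most the sum of the two players' regrets. Let $U'$ be the second player's analogue of $U$. Lemma 5 gives a constant $C_1$ with
$$\mathbf E[\Delta_T]\le C_1\mathbf E[U+U']+O(S\log^{12}T).\tag{11}$$

If $m=d$, take $\Gamma=\mathcal W$. Otherwise take $\Gamma$ from Lemma 6. In both cases $\Gamma$ is covered by $O(h^{-m})$ balls of radius $h$, and by (1) there is a constant $C_2$ with
$$\sum_t\mathrm{dist}(w_t,\Gamma)^2+\mathrm{dist}(w_t',\Gamma)^2\le C_2\Delta_T.$$
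Fix $C_3\ge1$ with $C_3^2\ge2C_1C_2$, and divide each player's rounds into three classes.

* Rounds with $4^{j_t}\ge M$ contribute at most $T/M=S$ to $U$.
* Consider rounds with $4^{j_t}<M$ and $\mathrm{dist}(w_t,\Gamma)\le C_32^{-j_t}$. At depth $j$, they involve only $O(2^{jm})=O(M^{m/2})$ cells. Each cell contributes at most $M+1$ while it is active, so the total is $O(S\log T)$.
* In every other round, $4^{-j_t}\le\mathrm{dist}(w_t,\Gamma)^2/C_3^2$.

Thus $U+U'\le O(S\log T)+\Delta_T/(2C_1)$. Substituting into (11) and rearranging proves the theorem. □

Combining the upper and lower bounds gives our main conclusions.

**Corollary 1.** *Fix $2\le k\le d+1$ and $0<\alpha\le10^{-8}k^{-3}$. On the unit ball with the logistic link, consider populations of at most $k$ differentiable, 2-Lipschitz, $\alpha$-strongly concave types. Their minimax regret is $\tilde\Theta(T^{(k+1)/(k+3)})$.*

| Types $k$ | 2 | 3 | 4 | 5 | 6 |
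|---|---|---|---|---|---|
| Exponent | 3/5 | 2/3 | 5/7 | 3/4 | 7/9 |

**Corollary 2.** *Fix $d$ divisible by 8. On $\mathcal S^{d/8}$ with the logistic link and $L_v=3$, consider populations that have a Condorcet winner. The minimax regret against that winner lies between $\Omega(T^{1-4/(d+8)})$ and $\tilde O(T^{1-2/(d+4)})$.*

### 5.4. Practical Considerations

These are worst-case statements about exponents. The hard populations depend on $T$, and the constants in the lower bounds are small. Algorithm 1 needs $T$, $m$ and an upper bound on $\Lambda$, and its regret bound has a constant at least exponential in $d$. The lower bounds concern the share of users who prefer another point. They do not bound the loss in mean value, and they do not cover systems that can identify a user's type.

## 6. Conclusion

We have shown that the guarantees of the concave dueling bandits model depend on users sharing one value function. For strongly concave users with a small modulus, each additional type, up to $d+1$ types, costs as much as one more dimension in a twice differentiable nonparametric bandit. For unrestricted populations, the worst-case exponent tends to one with the dimension even when a best retrieval function exists.

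Two questions remain open. We do not know whether the exponent $(k+1)/(k+3)$ is attainable without strong concavity when $k\le d$. We also do not know the exact exponent under a Condorcet winner, for which Corollary 2 leaves a factor of two in the effective dimension.
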